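# A Derivative-Free Descent Method That Converges for Every Solvable, Locally Lipschitz, Monotone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

### Abstract

For continuously differentiable monotone complementarity problems, Qi and Zhang proved that the cluster points of their derivative-free descent method are solutions when its parameters satisfy $\alpha\beta\le1$. We show that the exact range is $\alpha\beta<9$, and that for every choice of parameters the method can fail on a solvable problem. We then give a new merit function and a derivative-free descent method for monotone, locally Lipschitz $F$. From any starting point, the whole sequence converges to a solution whenever one exists. If none exists, the residual still tends to its infimum over the nonnegative orthant. On solvable problems the residual is $O(k^{-1/2})$ with one evaluation of $F$ per trial step, and $O(k^{-1})$ with two. The second version converges linearly under a local error bound, hence on every solvable monotone linear complementarity problem. No problem constants are needed.

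**Keywords:** complementarity problem, merit function, derivative-free descent, global convergence, error bound.

### 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

We write $S$ for its solution set and $r(x)=\|\min\{x,F(x)\}\|$ for the natural residual, in the Euclidean norm. A derivative-free descent method decreases one fixed merit function at every iteration and uses only values of $F$.

Fukushima [8] obtained such a method in 1992 from the regularized gap function. In 1996, Geiger and Kanzow [9] treated monotone problems with the Fischer–Burmeister function. In 2000, Qi and Zhang [18] extended that method to Peng's family [17],

$$\phi(a,b)=\big(\sqrt{a^2+\alpha b^2}-a\big)\big(\sqrt{\beta a^2+b^2}-b\big),\qquad \Psi(x)=\sum_{i=1}^n\phi(x_i,F_i(x)),\tag{2}$$

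where $\alpha,\beta>0$. Let $p(x)$ and $q(x)$ have the components $\phi_a(x_i,F_i(x))$ and $\phi_b(x_i,F_i(x))$, with subscripts denoting partial derivatives. For fixed $\gamma,\sigma\in(0,1)$, their method takes the largest $\lambda_k\in\{1,\gamma,\gamma^2,\dots\}$ such that

$$x^{k+1}=x^k-\lambda_kq(x^k)\quad\text{satisfies}\quad\Psi(x^{k+1})\le\Psi(x^k)-\sigma\lambda_k^2\|q(x^k)\|^2.\tag{3}$$

Their main result [18, Theorem 4.9] assumes that $F$ is continuously differentiable and monotone and that $\alpha\beta\le1$. It states that all cluster points are solutions, and that the sequence converges if $F$ is strongly monotone.

Related descent methods allow locally Lipschitz $F$ (Fischer [7]) or converge linearly under strong monotonicity (Mangasarian and Solodov [14], Yamada, Yamashita and Fukushima [27], Chen, Gao and Pan [4]). In this literature the existence of a cluster point comes from bounded level sets, which is impossible when $S$ is unbounded.

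More is known for projection methods. They converge on solvable monotone problems [22], and linearly under an error bound [24]. With a constant step below the reciprocal of a global Lipschitz constant, the extragradient method decreases a computable measure of optimality [1, 25], which gives a residual of order $k^{-1/2}$. Shen and Kılınç-Karzan [21] obtain $o(k^{-1/2})$ for locally Lipschitz maps without knowing any constant.

Anchoring in the manner of Halpern [10] gives the order $k^{-1/2}$ without extrapolation [3] and $k^{-1}$ with it [2, 13, 28]; see also [5, 12]. The latter order is optimal, uniformly in the dimension, for Lipschitz monotone equations [28]. The potentials in these analyses depend on the iteration count or on the accumulated steps, so they are not merit functions of the current point.

We obtain these guarantees from a single fixed merit function. Put $[z]_\pm=\max\{\pm z,0\}$, and let $G(z)=F([z]_+)-[z]_-$ be Robinson's normal map [20]. Fix any $\bar x\in\mathbb R^n$ and $\rho>0$, and define

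$$\Theta(z)=\frac1{\rho^2}\Big(\sqrt{(w^TG(z))^2+\rho^2\|G(z)\|^2}+w^TG(z)\Big),\qquad w=[z]_+-\bar x.\tag{4}$$

This has the form of one factor of $\phi$, applied once to the pair $(-w^TG,\|G\|)$. For monotone, locally Lipschitz $F$, our method decreases $\Theta$ strictly and has the following properties.

* The whole sequence converges to a solution if $S\ne\emptyset$. Neither strict feasibility nor boundedness of $S$ is required.
* Whether or not $S$ is empty, $r(x^k)\to\inf_{x\ge0}\|[F(x)]_-\|$.
* If $S\ne\emptyset$, the version with two evaluations per trial gives $\Psi(x^k)=O(k^{-2})$ for all $\alpha,\beta>0$. Without restarts, it also converges linearly under a local error bound.

The sublinear orders are those already known for anchored methods. To our knowledge, no earlier method decreasing a fixed merit function has all the properties listed. Note that $\Psi$ itself need not decrease along our iterates.

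Several ingredients are borrowed. Our trial steps have the form of the anchored gradient step [3] and the composite fast extragradient step [2, 13], and identity (14) below adapts the potential calculation of [2, 13]. When $w^TG<0$ and $\rho\to0$, $\Theta$ tends to $\|G\|^2/(-2w^TG)$, the quotient behind the adaptive anchoring rules of [11, 23]. Taking $\rho>0$ makes it a merit function on the whole space. For nonexpansive maps without fixed points, anchored iterations were studied in [16].

Section 2 finds the exact parameter range for (3). Section 3 studies $\Theta$. Section 4 presents the method and the main theorem, and Section 5 gives the rates. Section 6 shows by an example why (3) has to be replaced.

### 2. Further Properties of $\phi$ and Definitions

The function $\phi$ is nonnegative, continuously differentiable and positively homogeneous of degree two. It vanishes exactly where $\min\{a,b\}=0$.

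**Lemma 2.1** *For all $\alpha,\beta>0$ there are $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, such that $c_1r(x)^2\le\Psi(x)\le c_2r(x)^2$.*

*Proof.* On the unit circle, $\phi(a,b)/\min\{a,b\}^2$ is continuous and positive except at $(1,0)$ and $(0,1)$. There it has the positive limits $\alpha\sqrt\beta/2$ and $\beta\sqrt\alpha/2$. Compactness and homogeneity give the result. $\square$

**Proposition 2.2** *If $\alpha\beta<9$, then $\phi_a\phi_b>0$ wherever $\phi>0$. If $\alpha\beta\ge9$, then $\phi_b(a,b)=0$ for some $a<0<b$. If $\alpha\beta>9$, then $\phi_a(a,-1)>0$ for some $a>0$.*

*Proof.* Let $\phi(a,b)>0$, $P=\sqrt{a^2+\alpha b^2}$ and $Q=\sqrt{\beta a^2+b^2}$. Then $P>a$, $Q>b$ and

$$\phi_a=\frac{P-a}{PQ}\big(\beta a(P-a)+b(Q-b)\big),\qquad \phi_b=\frac{Q-b}{PQ}\big(a(P-a)+\alpha b(Q-b)\big).\tag{5}$$

Both derivatives are positive if $a,b>0$, and both are negative if $a,b\le0$.

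Suppose $a>0>b$. Since $a(P-a)\le\alpha b^2/2$, we have $\phi_b<0$. Put $s=-b/(\sqrt\beta\,a)$ and $y=(s+\sqrt{1+s^2})^2$. Then $y$ ranges over $(1,\infty)$, $s^2=(y-1)^2/(4y)$, and

$$\frac{\beta a(P-a)+b(Q-b)}{\beta a^2}=\sqrt{1+\alpha\beta s^2}-\frac{y+1}2.$$

Comparing squares shows that $\phi_a$ has the sign of

$$\alpha\beta(y-1)-y(y+3)=(\alpha\beta-9)(y-1)-(y-3)^2.$$

This is always negative if $\alpha\beta<9$. It has a zero in $(1,3]$ if $\alpha\beta\ge9$, and it is positive at $y=3$ if $\alpha\beta>9$. The case $a<0<b$ follows by exchanging $(a,\alpha)$ with $(b,\beta)$. $\square$

**Definition 2.1** The map $F$ is *monotone with modulus* $\mu\ge0$ if $(F(x)-F(x'))^T(x-x')\ge\mu\|x-x'\|^2$ for all $x,x'$. It is *monotone* if this holds with $\mu=0$, and *strongly monotone* if it holds with some $\mu>0$. The NCP is *feasible* if $F(x)\ge0$ for some $x\ge0$.

For continuous monotone $F$, the set $S$ is closed and convex. It is a single point if $F$ is also strongly monotone [6].

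**Theorem 2.3** *Let $\alpha\beta<9$, and let $F$ be continuously differentiable and monotone. Then (3) is well defined and its cluster points solve (1). If $F$ is strongly monotone, the sequence converges to the solution. For every pair with $\alpha\beta\ge9$, both convergence assertions fail for some strongly monotone affine $F$ with $n=1$.*

*Proof.* Let $\alpha\beta<9$ and $x'\notin S$. By Proposition 2.2, $p^Tq>0$ at $x'$. Hence $q\ne0$ there, and

$$\nabla\Psi^Tq=p^Tq+q^TF'q>0.$$

By continuity and the mean value theorem, the test in (3) holds for all small steps, uniformly on a neighborhood of $x'$. Each visit to a small such neighborhood lowers $\Psi$ by a fixed amount, so $x'$ is not a cluster point.

For strongly monotone $F$, the level sets of $\Psi$ are bounded when $\alpha=\beta=1$ [9]. By Lemma 2.1 they are bounded for all parameters, and convergence follows.

If $\alpha\beta\ge9$, take $a<0<b$ with $\phi_b(a,b)=0$. For $F(x)=x-a+b$ and $x^0=a$, every iterate equals $a\notin S$. $\square$

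**Remark.** For $\alpha\beta>9$, which includes the values $\alpha=\beta=10$ tested in [18], the merit function itself is at fault. Take $a>0$ with $\phi_a(a,-1)>0$, and let $F(x)=\epsilon x-1$ with small $\epsilon>0$. Then $\Psi'(0)<0<\Psi'(a)$. So $\Psi$ has a local minimizer in $(0,a)$, while the solution is $1/\epsilon>a$.

We close the section with a standard fact about sequences (cf. [26]).

**Lemma 2.4** *Let $s_k,c_k\ge0$ and $t_k\in[0,1]$, with $\sum t_k=\infty$, $\sum c_k<\infty$ and $\limsup b_k\le b$. If $s_{k+1}\le(1-t_k)s_k+t_kb_k+c_k$ for large $k$, then $\limsup s_k\le b$.*

*Proof.* For $b'>b$, the numbers $u_k=\max\{s_k-b',0\}$ eventually satisfy $u_{k+1}\le(1-t_k)u_k+c_k$. Hence $\limsup u_k\le\sum_{j\ge J}c_j$ for every large $J$. $\square$

### 3. A New Unconstrained Reformulation

From now on $F$ is continuous and monotone, with modulus $\mu\ge0$. Given $z$, we write $x=[z]_+$ and $w=x-\bar x$.

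**Lemma 3.5** *We have $S=\{[z]_+:G(z)=0\}$. For all $z,z'$, with $x'=[z']_+$,*

$$\|[F(x)]_-\|\le r(x)\le\|G(z)\|,\tag{6}$$

$$(G(z)-G(z'))^T(x-x')\ge\mu\|x-x'\|^2,\tag{7}$$

$$G(z)^T(x-x')\ge F(x')^T(x-x').\tag{8}$$

*In particular, $G(z)^T(x-x^*)\ge0$ for every $x^*\in S$.*

*Proof.* The first inequality in (6) holds because $x\ge0$. The second holds because $\min\{x,[z]_-\}=0$ and the minimum is nonexpansive in its second argument. Thus $G(z)=0$ implies $x\in S$. Conversely, for $x^*\in S$ the vector $x^*-F(x^*)$ is a zero of $G$ with positive part $x^*$.

Finally, (7) and (8) follow from monotonicity and the inequality $-[z]_-^T(x-x')=[z]_-^Tx'\ge0$, together with its counterpart for $z'$. $\square$

The function $\Theta$ is continuous and nonnegative, and it vanishes exactly where $G$ does. A solvable NCP is therefore equivalent to minimizing $\Theta$ over $\mathbb R^n$. Where $\Theta(z)>0$, put

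$$g=G(z)/\Theta(z),\qquad d=-(w+g).$$

The vector $d$ is a negative multiple of the partial gradient of (4) with respect to $G$. It plays the role that $-q$ plays in (3).

**Proposition 3.6** *If $\Theta(z)>0$, then*

$$\|g\|^2+2w^Tg=\rho^2,\qquad\|d\|^2=\|w\|^2+\rho^2,\qquad\|g\|\le2\|w\|+\rho.\tag{9}$$

*If in addition $S\ne\emptyset$ and $R=2\operatorname{dist}(\bar x,S)+\rho$, then*

$$\|g\|\le R,\qquad r(x)\le\|G(z)\|\le R\,\Theta(z).\tag{10}$$

*Proof.* By (4), $\rho^2\Theta^2-2\Theta\,w^TG=\|G\|^2$. Division by $\Theta^2$ gives the first two relations in (9). The third follows from $\|g\|\le\|w\|+\|d\|$.

Let $x^*$ be the solution nearest to $\bar x$. Lemma 3.5 gives $g^Tw\ge g^T(x^*-\bar x)$. Hence $\|g+x^*-\bar x\|^2\le\rho^2+\|x^*-\bar x\|^2$, which yields (10). $\square$

The bound (10) holds on the whole space. It will take the place of bounded level sets.

### 4. The Descent Method

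Let $\Theta=\Theta(z)>0$ and $\lambda\in(0,1]$, and put

$$\tau=\frac1\Theta+\lambda,\qquad\theta=\frac\lambda\tau.$$

Then $0<\theta<1$, $(1-\theta)\tau=1/\Theta$ and $\theta=(1-\theta)\lambda\Theta\le\Theta$. The two versions of the method differ in one auxiliary point:

$$\hat x=x\quad\text{(Version I)},\qquad\qquad\hat x=x+\theta d\quad\text{(Version II)}.$$

The trial point $\tilde z$ and its positive part $\tilde x$ are given by

$$u=x-\theta w-\lambda F(\hat x),\qquad\tilde x=[u]_+,\qquad\tilde z=[u]_+-[u]_-/\lambda.\tag{11}$$

With $h=\tau(F(\hat x)-[\tilde z]_-)$, we have

$$\tilde x-x=-\theta(w+h),\qquad\tau G(\tilde z)-h=\tau(F(\tilde x)-F(\hat x)).\tag{12}$$

Define

$$E=\tau^2\|F(\tilde x)-F(\hat x)\|^2,\qquad B=\|h-g\|^2+\frac2{\theta\Theta}(G(\tilde z)-G(z))^T(\tilde x-x).$$

By (7), $B\ge\|h-g\|^2$. The trial is accepted if

$$E\le\sigma(B+\theta\rho^2).\tag{13}$$

One trial costs one new evaluation of $F$ in Version I and two in Version II.

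**Algorithm**

**S.1** Choose $z^0,\bar x\in\mathbb R^n$, $\rho>0$ and $\gamma,\sigma\in(0,1)$. Put $\lambda_{-1}=1$ and $k=0$.

**S.2** If $G(z^k)=0$, stop with the solution $x^k=[z^k]_+$.

**S.3** Find the least integer $m_k\ge0$ for which the trial from $z^k$ with step $\lambda_k=\gamma^{m_k}\min\{1,\lambda_{k-1}/\gamma\}$ passes (13).

**S.4** Set $z^{k+1}=\tilde z$, increase $k$ by one and return to S.2.

Finite termination gives a solution, so we assume below that it does not occur. The index $k$ marks quantities belonging to $z^k$ or to the accepted trial from $z^k$. We also put

$$\delta_k=1-\frac{\Theta_{k+1}}{\Theta_k},\qquad\pi_k=\tau_k\Theta_{k+1}=\frac{1-\delta_k}{1-\theta_k}.$$

The first lemma shows that (13) forces descent.

**Lemma 4.7** *For any choice of $\hat x$, a step that passes (13) satisfies*

$$B_k-E_k=(1-\pi_k)\big(\rho^2+\pi_k\|g^{k+1}\|^2\big),\tag{14}$$

$$\frac1{\Theta_{k+1}}\ge\frac1{\Theta_k}+(1-\sigma)\lambda_k,\qquad\delta_k\ge(1-\sigma)\theta_k,\tag{15}$$

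$$\max\{B_k,E_k\}\le\frac{2\delta_k}{(1-\sigma)^2}\big(\rho^2+\|g^{k+1}\|^2\big).\tag{16}$$

*Moreover, with $c_0=\sqrt2\,(1-\sigma)^{-3/2}$,*

$$w^{k+1}+\lambda_kG^{k+1}=(1-\theta_k)w^k+e^k,\qquad\|e^k\|\le c_0\delta_k\sqrt{\Theta_k}\,\big(\rho+\|g^{k+1}\|\big).\tag{17}$$

*Proof.* Drop the index $k$, and put $\tilde w=w^{k+1}$ and $g'=\tau G^{k+1}=\pi g^{k+1}$. By (12), $E=\|g'-h\|^2$ and $\tilde w+h=(1-\theta)(w+h)$. Therefore

$$\frac1{\theta\Theta}(G^{k+1}-G)^T(\tilde x-x)=g^T(w+h)-g'^T(\tilde w+h).$$

The terms containing $h$ cancel in $B-E$, leaving

$$B-E=\|g\|^2+2g^Tw-\|g'\|^2-2g'^T\tilde w.$$

By (9) at both points, this equals $\rho^2-\pi^2\|g^{k+1}\|^2-\pi(\rho^2-\|g^{k+1}\|^2)$. This is (14).

Since $B\ge0$, the test gives $E-B\le\sigma\theta\rho^2$. So (14) implies $\pi\le1+\sigma\theta$. Consequently

$$\frac1{\Theta_{k+1}}=\frac\tau\pi\ge\tau(1-\sigma\theta)=\tau-\sigma\lambda,\qquad1-\delta=\pi(1-\theta)\le1-(1-\sigma)\theta,$$

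which proves (15).

Next, $B-E\le\delta(\rho^2+\|g^{k+1}\|^2)$. If $\pi>1$ the left side is negative, and if $\pi\le1$ we use $1-\pi\le\delta$ in (14). With (13) and (15) we get

$$(1-\sigma)(B+\theta\rho^2)\le B-E+\theta\rho^2\le\frac{2\delta}{1-\sigma}\big(\rho^2+\|g^{k+1}\|^2\big).$$

Both $B$ and $E$ are at most $B+\theta\rho^2$, so (16) follows.

Finally, the equation in (17) holds with $e^k=\theta(g'-h)$, whose norm is $\theta\sqrt E$. The bounds $\theta\le\Theta$ and $\theta\le\delta/(1-\sigma)$ give $\theta\le\sqrt{\delta\Theta/(1-\sigma)}$. Together with (16), this proves (17). $\square$

**Lemma 4.8** *Let $F$ be locally Lipschitz. Then S.3 is finite. If $\{x^k\}$ is bounded, then $\lambda_k\ge c\,\Theta_k$ for some $c>0$. In that case $\inf\lambda_k>0$ in Version II, and also in Version I if $\mu>0$. If $F$ has a global Lipschitz constant $L$, Version II satisfies*

$$\lambda_k\ge\lambda_L:=\min\{1,\gamma\sqrt\sigma/L\}.$$

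*Proof.* Let $x$ range over a bounded set, with $\Theta\le\Theta_0$. By (9) and (11), $d$ is bounded and all the points $x,\hat x,\tilde x$ lie in one ball. Let $L$ be a Lipschitz constant of $F$ on that ball.

In Version II, $\tilde x-\hat x=-\theta(h-g)$, so $E\le L^2\lambda^2B$. Every $\lambda\le\sqrt\sigma/L$ is accepted.

In Version I,

$$E\le L^2\lambda^2\|w+h\|^2\le2L^2\lambda^2\big(\|d\|^2+\|h-g\|^2\big).$$

As $\|d\|\ge\rho$ and $\theta<1$, the test holds when $2L^2\lambda^2\|d\|^2\le\sigma\theta\rho^2$. Since $\theta\ge\lambda\Theta/(1+\Theta_0)$, this is true for all $\lambda\le c'\Theta$, with a constant $c'>0$. If $\mu>0$, we also have

$$B\ge\|h-g\|^2+2\mu\lambda(1-\theta)\|w+h\|^2\tag{18}$$

in either version. Version I then accepts every $\lambda\le2\sigma\mu/(L^2(1+\Theta_0))$.

In each case, iteration $k$ accepts all steps up to a positive threshold $t_k$, so S.3 is finite. Along a bounded sequence these thresholds are nonincreasing. Either $m_k=0$ and $\lambda_k\ge\lambda_{k-1}$, or $\lambda_k>\gamma t_k$. By induction, $\lambda_k\ge\min\{1,\gamma t_k\}$, which gives all the stated bounds. $\square$

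**Lemma 4.9** *If $F$ is locally Lipschitz, then $\Theta_k\to0$.*

*Proof.* Suppose that $\Theta_k$ decreases to a positive limit. Then $\sum\delta_k<\infty$, and $\sum\lambda_k<\infty$ by (15). From (17) and (9), for some constant $C$,

$$\|w^{k+1}\|\le\|w^k\|+C(\lambda_k+\delta_k)\big(\rho+\|w^{k+1}\|\big).$$

The coefficients are summable, so $\{w^k\}$ is bounded. Lemma 4.8 then gives $\inf\lambda_k>0$, a contradiction. $\square$

We can now prove the main result. Let

$$\ell=\inf_{x\ge0}\|[F(x)]_-\|.$$

By (6), no point of the orthant has residual below $\ell$.

**Theorem 4.10** *Let $F$ be monotone and locally Lipschitz. For either version and any starting point, $\Theta_k$ decreases strictly to zero, and the following hold.*

(a) *If $S\ne\emptyset$, the whole sequence $\{x^k\}$ converges to a point of $S$.*

(b) *If $S=\emptyset$, then $\|x^k\|\to\infty$.*

(c) *In both cases $r(x^k)\to\ell$. In particular, if the NCP is feasible, then $\Psi(x^k)\to0$ for all $\alpha,\beta>0$.*

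*Proof.* The first assertion follows from (15) and Lemma 4.9. It implies $\theta_k\to0$. By (6) and (9), $r(x^k)\le\Theta_k(2\|w^k\|+\rho)$. Hence every cluster point of $\{x^k\}$ is a solution, which proves (b).

(a) Let $x^*$ be the projection of $\bar x$ onto $S$. We have $\|g^k\|\le R$ and

$$\delta_k\sqrt{\Theta_k}\le2\big(\sqrt{\Theta_k}-\sqrt{\Theta_{k+1}}\big),$$

so $\sum\|e^k\|<\infty$. Because $(G^{k+1})^T(x^{k+1}-x^*)\ge0$, (17) gives

$$\|x^{k+1}-x^*\|\le\|(1-\theta_k)(x^k-x^*)+\theta_k(\bar x-x^*)\|+\|e^k\|.\tag{19}$$

Thus $\{x^k\}$ is bounded. By (16), $\{h^k\}$ is bounded too.

If $\sum\theta_k<\infty$, then (12) shows that $\sum\|x^{k+1}-x^k\|<\infty$. The sequence converges, and its limit is a solution.

If $\sum\theta_k=\infty$, we use the usual argument for Halpern's iteration [26]. Squaring (19) gives, for some constant $C$,

$$\|x^{k+1}-x^*\|^2\le(1-\theta_k)\|x^k-x^*\|^2+\theta_kb_k+C\|e^k\|,$$

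$$b_k=2(1-\theta_k)(x^k-x^*)^T(\bar x-x^*)+\theta_k\|\bar x-x^*\|^2.$$

All cluster points lie in the convex set $S$, so $\limsup b_k\le0$. Lemma 2.4 yields $x^k\to x^*$.

(c) If $S\neq\emptyset$, then $\ell=0$ and (a) applies. So assume $\|w^k\|\to\infty$, and put

$$\xi_k=\Theta_k\|w^k\|,\qquad\nu_k=\max\{0,-(G^k)^Tw^k/\|w^k\|\}.$$

By (6) and (9),

$$\ell^2\le r(x^k)^2\le\|G^k\|^2\le\rho^2\Theta_k^2+2\xi_k\nu_k.$$

It therefore suffices to show that $\limsup\nu_k\le\ell$ and $\limsup\xi_k\le\ell/2$.

For any $x'\ge0$, (8) gives

$$-(G^k)^Tw^k\le\|[F(x')]_-\|\,\|x^k\|+F(x')^Tx'+\|G^k\|\,\|x'-\bar x\|.$$

By (9), $\|G^k\|/\|w^k\|\to0$. Hence $\limsup\nu_k\le\|[F(x')]_-\|$, and the first bound follows.

For the second bound, put $\omega_k=1-(1-\theta_k)(1-\delta_k)$, so that $\omega_k\ge\max\{\theta_k,\delta_k\}$. For large $k$ we have $\rho+\|g^{k+1}\|\le4\|w^{k+1}\|$. Taking the inner product of (17) with $\Theta_{k+1}w^{k+1}/\|w^{k+1}\|$ gives

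$$\xi_{k+1}\le(1-\omega_k)\xi_k+\pi_k\theta_k\nu_{k+1}+\eta_k\omega_k\xi_{k+1},\qquad\eta_k=4c_0\sqrt{\Theta_k}\to0.\tag{20}$$

We estimate the middle term. From $1-\omega_k=\pi_k(1-\theta_k)^2$ we get

$$\pi_k\theta_k(2-\theta_k)=\omega_k+\pi_k-1.$$

If $\pi_k>1$, then (13) and (14) give $(\pi_k-1)(\rho^2+\|g^{k+1}\|^2)\le\theta_k\rho^2$, and so $(\pi_k-1)\|g^{k+1}\|\le\rho\theta_k$. Since $0\le\nu_{k+1}\le\Theta_{k+1}\|g^{k+1}\|$, we have $(\pi_k-1)\nu_{k+1}\le\rho\,\omega_k\Theta_{k+1}$ for every value of $\pi_k$. Thus

$$\pi_k\theta_k\nu_{k+1}\le\omega_kb_k',\qquad b_k'=\frac{\nu_{k+1}+\rho\Theta_{k+1}}{2-\theta_k},\qquad\limsup b'_k\le\frac\ell2.$$

For large $k$, (20) now becomes

$$\xi_{k+1}\le(1-t_k)\xi_k+t_k\frac{b'_k}{1-\eta_k},\qquad t_k=\frac{\omega_k(1-\eta_k)}{1-\eta_k\omega_k}\in[\delta_k/2,\,1].$$

As $\Theta_k\to0$, we have $\sum\delta_k=\infty$. Lemma 2.4 gives $\limsup\xi_k\le\ell/2$. The last assertion follows from Lemma 2.1, since $\ell=0$ for a feasible problem. $\square$

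A feasible monotone NCP can have no solution [15], so the last assertion of (c) is not contained in (a).

The Lipschitz assumption entered only through the step length. It can be dropped if $\hat x$ is refined instead of $\lambda$, although we then have no bound on the work per iteration.

**Corollary 4.11** *Let $F$ be continuous and monotone. In S.3, fix $\lambda_k=1$ and put $\Phi(y)=y-x^k+\theta_kw^k+F(y)$. Take for $\hat x$ the first point that passes (13) in the sequence*

$$y^2=x^k,\qquad y^{j+1}=[y^j-t_j\Phi(y^j)]_+,\qquad t_j=\frac1{j\max\{1,\|\Phi(y^j)\|\}}\quad(j\ge2).$$

*This search is finite, and all conclusions of Theorem 4.10 hold.*

*Proof.* The map $\Phi$ is continuous and has modulus at least one. Its NCP therefore has a solution $y^*$, which satisfies $y^*=[x^k-\theta_kw^k-F(y^*)]_+$. Moreover,

$$\|y^{j+1}-y^*\|^2\le(1-2t_j)\|y^j-y^*\|^2+j^{-2}.$$

Hence $\{y^j\}$ is bounded, $\sum t_j=\infty$, and $y^j\to y^*$ by Lemma 2.4. The corresponding points $\tilde x$ also tend to $y^*$. So $E\to0$, and (13) eventually holds.

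Now (15) gives $\Theta_k\to0$ directly. The rest of the proof of Theorem 4.10 uses neither Lipschitz continuity nor the form of $\hat x$. $\square$

### 5. Rates of Convergence and a Local Property

In this section $F$ is monotone and locally Lipschitz, $S\ne\emptyset$, and the sequence comes from Version I or II. The constant $R$ is that of (10).

**Theorem 5.12** *Version I satisfies $r(x^k)=O(k^{-1/2})$ and reaches $r(x^k)\le\varepsilon$ within $O(\varepsilon^{-2})$ evaluations of $F$. For Version II these bounds are $O(k^{-1})$ and $O(\varepsilon^{-1})$. If $F$ has a global Lipschitz constant $L$, Version II satisfies*

$$r(x^k)\le\frac{2\operatorname{dist}(\bar x,S)+\rho}{(1-\sigma)\lambda_L\,k}\qquad(k\ge1).$$

*Proof.* The sequence is bounded, so Lemma 4.8 applies. In Version I, squaring (15) gives $\Theta_{k+1}^{-2}\ge\Theta_k^{-2}+2(1-\sigma)c$. In Version II, summing (15) gives $\Theta_k^{-1}\ge(1-\sigma)k\inf_j\lambda_j$. The residual bounds now follow from (10).

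Iteration $j$ makes $m_j+1$ trials, and $\lambda_j\le\gamma^{m_j-1}\lambda_{j-1}$. The first $k$ iterations therefore make at most $2k+\log_\gamma\lambda_{k-1}$ trials. If $k\ge1$ is the first index with $r(x^k)\le\varepsilon$, then $\lambda_{k-1}\ge c\,\Theta_{k-1}>c\varepsilon/R$. So the logarithmic term is $O(\log(1/\varepsilon))$. $\square$

By Lemma 2.1, $\Psi(x^k)$ is $O(k^{-1})$ in Version I and $O(k^{-2})$ in Version II.

**Theorem 5.13** *Let $F$ be strongly monotone with modulus $\mu$, and let $x^*$ be the solution. In both versions $\inf\lambda_k>0$, and for every $k$,*

$$\Theta_{k+1}\le\Big(1-\frac{(1-\sigma)^2}{40}\min\{1,\mu\lambda_k\}\Big)\Theta_k,\qquad\|x^k-x^*\|\le\frac R\mu\,\Theta_k.$$

*Proof.* The step bound is in Lemma 4.8, and the distance bound follows from (7) and (10). If $\theta_k\ge1/2$, the decrease follows from (15).

Let $\theta_k<1/2$. By (9) and (12),

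$$\|d^{k+1}\|\le\|d^k\|+\|w^k+h^k\|\le2\|w^k+h^k\|+\|h^k-g^k\|.$$

Using $\|g^{k+1}\|\le\|w^{k+1}\|+\|d^{k+1}\|$ and (9) once more, we get

$$\rho^2+\|g^{k+1}\|^2\le4\|d^{k+1}\|^2\le20\big(\|w^k+h^k\|^2+\|h^k-g^k\|^2\big).$$

Hence (18) gives $B_k\ge\frac1{20}\min\{1,\mu\lambda_k\}(\rho^2+\|g^{k+1}\|^2)$. Comparison with (16) gives the required lower bound on $\delta_k$. $\square$

With a global Lipschitz constant $L\ge1$, Version II thus contracts $\Theta$ by a factor $1-c\mu/L$, where $c$ depends only on $\gamma$ and $\sigma$.

Strong monotonicity is not needed for a linear rate. We say that a *local error bound* holds at $x^*\in S$ if, for some $\kappa>0$,

$$\operatorname{dist}([z]_+,S)\le\kappa\|G(z)\|\quad\text{whenever }[z]_+\text{ is near }x^*.\tag{21}$$

By (6), the usual bound $\operatorname{dist}(x,S)\le\kappa\,r(x)$ implies (21). For affine $F$ with $S\neq\emptyset$, the usual bound holds whenever $r(x)$ is small enough ([19]; see also [6]).

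**Theorem 5.14** *In Version II, suppose that (21) holds at the limit $x^*$ of $\{x^k\}$. Then $\Theta_k\to0$ and $x^k\to x^*$ R-linearly. This applies to every solvable monotone linear complementarity problem.*

*Proof.* Choose an integer $N$ with $N\inf_k\lambda_k\ge2\kappa$. We claim that $\limsup\Theta_{k+N}/\Theta_k<1$.

If not, this quotient tends to one along a subsequence. Along it, for $0\le i<N$, we have $\delta_{k+i}\to0$ and $\pi_{k+i}\to1$. By (10) and (16),

$$h^{k+i}-g^{k+i}\to0,\qquad\pi_{k+i}\,g^{k+i+1}-h^{k+i}\to0.$$

Pass to a further subsequence on which $g^k,\dots,g^{k+N}$ and $h^k,\dots,h^{k+N-1}$ have a common limit $g$, and on which $\sum_{i<N}\lambda_{k+i}\to\Lambda\ge2\kappa$.

Put $w=x^*-\bar x$. By (9), $g^T(w+g)=(\|g\|^2+\rho^2)/2$. Summing (12) and using $\theta_j=(1-\theta_j)\lambda_j\Theta_j$ gives

$$(x^{k+N}-x^k)/\Theta_k\to-\Lambda(w+g).$$

Let $y^k$ be the solution nearest to $x^k$. By (21), $\|x^k-y^k\|\le\kappa\Theta_k\|g^k\|$ for large $k$. Lemma 3.5 gives $(g^{k+N})^T(x^{k+N}-y^k)\ge0$. Dividing this by $\Theta_k$ and passing to the limit, we obtain

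$$0\le\kappa\|g\|^2-\frac\Lambda2\big(\|g\|^2+\rho^2\big)\le-\kappa\rho^2.$$

This contradiction proves the claim.

Since $\Theta_k$ is decreasing, it converges R-linearly. By (12), $\|x^{k+1}-x^k\|=O(\Theta_k)$, so $x^k$ does too. $\square$

### 6. An Example

We report no numerical experiments. The following example shows instead that no choice of $\alpha$ and $\beta$ gives Theorem 4.10(a) for the iteration (3). Let

$$F(x)=(1-x_2,\ 1+x_1)^T.$$

This map is affine and monotone. The problem is strictly feasible, and its only solution is $x=0$.

Fix $\alpha,\beta>0$. By (5), $\phi_b(a,b)\to\alpha\sqrt\beta\,b$ as $a\to+\infty$, and $\phi_b(a,b)=O(b^{-2})$ as $b\to+\infty$. Both statements hold uniformly when the other argument is bounded. Hence there are $c,C>0$ such that, for all large $X$,

$$c\le-q_1(x)\le C,\qquad0\le q_2(x)\le C/x_1^2$$

on the strip $\{x:x_1\ge X,\ 2\le x_2\le3\}$.

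Take $X\ge\max\{C,2C/c\}$ and $x^0=(X,3)^T$. Let $x^{k+1}=x^k-\lambda_kq(x^k)$ with arbitrary steps $\lambda_k\in[0,1]$. While $x^k$ is in the strip, $x_1^k\le x_1^{k+1}\le2x_1^k$, and

$$0\le x_2^k-x_2^{k+1}\le\frac Cc\,\frac{x_1^{k+1}-x_1^k}{(x_1^k)^2}\le\frac{2C}c\Big(\frac1{x_1^k}-\frac1{x_1^{k+1}}\Big).$$

The total decrease of the second coordinate is at most $2C/(cX)\le1$. The iterates therefore never leave the strip, and $r(x^k)\ge1$ for all $k$.

On the same problem, both versions of the method of Section 4 converge to the solution from every starting point, and Version II does so R-linearly.
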